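# Separating Arbitrary Vertex Classes in n-Cubes without Covering Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h_n$ be the least number of binary neurons in one hidden layer that suffices for every Boolean function of $n$ inputs. Wenzel, Ay and Pasemann proved that $-\frac{n^2}{2}+\sqrt{\frac{n^4}{4}+2^n}\le h_n\le\frac{3}{n+2}\cdot 2^n$. We give a short, self-contained proof for all $n\ge1$. The upper bound comes from an explicit network in which each entry of the truth table occupies one weight, so no covering code is needed. The lower bound comes from Chow's counting argument.

*Keywords:* threshold networks, hidden units, hypercube, hyperplane arrangements, Chow parameters

## 1 Introduction

A binary neuron reports on which side of an affine hyperplane its input lies. A hidden layer of $l$ such neurons therefore sends the vertices of the $n$-cube to vertices of the $l$-cube, where the output neuron divides them by one more hyperplane. The question is how large $l$ must be if every class of vertices is to be recognized in this way. For the least such number $h_n$, the main theorem of Wenzel, Ay and Pasemann [8, Theorem 4.7] states that

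$$2^{n/2}-\frac{n^2}{2}\;<\;-\frac{n^2}{2}+\sqrt{\frac{n^4}{4}+2^n}\;\le\; h_n\;\le\;\frac{3}{n+2}\cdot 2^n\qquad(n\ge1). \tag{1.1}$$

Their upper bound rests on a covering of the cube by Hamming balls, which they obtain from perfect codes and then extend to all dimensions. The balls are treated in two ways, according to the class of the centre, and the results are assembled by means of "centered image separations". Their lower bound uses the formula for the number of separable partitions of points in general position, a perturbation of the cube, and estimates of binomial sums.

The closest later work concerns exact hyperplane covers, since a set covered exactly by $m$ hyperplanes can be separated by $2m$ [8, Proposition 3.8]. In this way the covering by Hamming spheres in [1] gives $h_n\le 4\cdot2^n/n$. Johnston's recent theorem [5], proved with the Sauer–Shelah lemma and dependent random choice, gives $h_n\le4000\cdot2^n/n^2$ for $n\ge3000$. The latter is asymptotically much stronger than the upper bound in (1.1), but neither result yields that bound for all $n$.

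The construction below selects no centres and assembles no partial separations. We read about $\log_2 n$ of the input bits as an integer $v$ and assign one half-space to *every* vertex of the remaining cube. If $f$ is the function to be realized, an input $x$ with $v\ge1$ then lies in exactly $v+f(x)$ of these half-spaces. As $v$ is linear in $x$, the output neuron can subtract it. The values of $f$ at $v=0$ are stored in the output weights.

Using part of the input as an address is classical in the synthesis of threshold circuits [6], [7]; see also the multiplexing in [2, Section 8]. Our individual hyperplanes have the same shape as those for the "canopies" in [5, Lemma 11]. What appears to be new is the family as a whole, with the count $v+f(x)$. The counting lemma for the lower bound is due to Chow [4], and its short proof is included.

Section 2 fixes the notation. Section 3 proves the upper bound in (1.1), and Section 4 the lower bound. The last section compares these bounds with the true order of $h_n$.

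## 2 The Problem and an Elementary Bound

**Convention:** We use the cube $Q_n=\{0,1\}^n$ and write $\mathbf 1_A$ for the indicator function of a set $A$. For a fixed bit $b$, the function $|x_i-b|$ is affine on $Q_n$, since it equals $x_i$ or $1-x_i$.

**Definition 2.1** A set $A\subseteq Q_n$ is a *threshold set* if $A=\{x\in Q_n: g(x)>0\}$ for some affine function $g$.

**Definition 2.2** Threshold sets $A_1,\dots,A_l\subseteq Q_n$ *separate* $C\subseteq Q_n$ if there is a threshold set $B\subseteq Q_l$ such that

$$x\in C\iff(\mathbf 1_{A_1}(x),\dots,\mathbf 1_{A_l}(x))\in B\qquad\text{for all }x\in Q_n. \tag{2.1}$$

Let $h(C)$ be the least such $l$, with $h(\emptyset)=h(Q_n)=0$, and put $h_n:=\max_{C\subseteq Q_n}h(C)$.

**Remarks:**

(i) Since $Q_n$ is finite, the function $g$ in Definition 2.1 can be chosen nonconstant and without zeros on $Q_n$: subtract a small positive constant, then perturb. The substitution $t\mapsto2t-1$ in all coordinates therefore turns Definition 2.2 into the definition by generic hyperplane arrangements in [8].

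(ii) Threshold sets are preserved by complementation and by reflection of a coordinate. Thus any $A_i$ in (2.1) may be replaced by its complement. Further sets may also be appended with weight zero.

**Lemma 2.3** *For all $n\ge1$ one has $h_n\le2^{n-1}$.*

**Proof.** Each singleton $\{a\}$ is a threshold set, defined by $\sum_i|x_i-a_i|<1$. A set $C$ is described by either of the inequalities $\sum_{a\in C}\mathbf 1_{\{a\}}>0$ and $\sum_{a\notin C}\mathbf 1_{\{a\}}<1$. One of these sums has at most $2^{n-1}$ terms. $\square$

## 3 Separations by Counting Half-Spaces

The whole construction is contained in the following

**Proposition 3.1** *Assume $n=k+r$, where $k,r\ge1$ and $2^r\le k+1$. Then*

$$h_n\le2^k+r. \tag{3.1}$$

**Proof.** Put $N:=2^r$. Write $x\in Q_n$ as a pair $(u,v)$, where

$$u=(x_1,\dots,x_k)\in Q_k,\qquad v=\sum_{j=1}^r2^{j-1}x_{k+j}\in\{0,\dots,N-1\}.$$

Let $u^i$ denote $u$ with its $i$-th bit changed. Given $C\subseteq Q_n$, put $f:=\mathbf 1_C$, and set $f(u,i):=0$ for $i\ge N$. For every $y\in Q_k$ define the threshold set

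$$A_y:=\Big\{(u,v)\;:\;\sum_{i=1}^k\big(N+i-f(y^i,i)\big)\,|u_i-y_i|<N+v\Big\}. \tag{3.2}$$

Fix $(u,v)$. The sum in (3.2) is $0$ for $y=u$ and $N+i-f(u,i)$ for $y=u^i$. For every other $y$ it is at least $2N>N+v$. Hence the sets containing $(u,v)$ are $A_u$ and those $A_{u^i}$ with

$$i-f(u,i)<v.$$

If $v=0$, this leaves only $A_u$. Otherwise $1\le v\le N-1\le k$. The condition then holds for all $i<v$, for no $i>v$, and for $i=v$ precisely when $f(u,v)=1$. Counting $A_u$ as well, we obtain

$$\sum_{y\in Q_k}\mathbf 1_{A_y}(u,v)=v+f(u,v)\qquad\text{for }v\ge1. \tag{3.3}$$

To include $v=0$, we change the weights in this sum slightly. Put

$$S(u,v):=\sum_{y\in Q_k}\Big(1+\frac{f(y,0)}{N^2}\Big)\mathbf 1_{A_y}(u,v).$$

Then

$$(u,v)\in C\iff S(u,v)>1+v-\frac vN, \tag{3.4}$$

as one sees directly:

- If $v=0$, then $S=1+f(u,0)/N^2$.
- If $v\ge1$ and $f(u,v)=1$, then $S\ge v+1$ by (3.3).
- If $v\ge1$ and $f(u,v)=0$, then $S\le v+\frac{v}{N^2}<v+\frac1N\le1+v-\frac vN$ by (3.3).

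Finally, $v$ is a linear combination of the indicators of the $r$ threshold sets $\{x:x_{k+j}=1\}$. By (3.4), these sets and the $2^k$ sets $A_y$ separate $C$. $\square$

**Example 3.2 (XOR)** Let $k=r=1$ and $C=\{(0,1),(1,0)\}$. Then $A_0=\{(0,0),(0,1)\}$ and $A_1=Q_2\setminus\{(0,0)\}$. Condition (3.4) reads $\mathbf 1_{A_0}+\frac54\mathbf 1_{A_1}-\frac12v>1$. At $(0,0),(0,1),(1,0),(1,1)$ the left side takes the values $1,\frac74,\frac54,\frac34$.

It remains to choose $r$.

**Theorem 3.3** *For all $n\ge1$ one has $h_n\le\frac{3}{n+2}\cdot2^n$.*

**Proof.** For $n\le4$ this follows from Lemma 2.3.

For $n=5,\dots,9$ take $r=2$ in (3.1). The resulting bounds are $10,18,34,66,130$, while the integer parts of $\frac3{n+2}\cdot2^n$ are $13,24,42,76,139$.

For $n\ge10$ let $r$ be the largest integer with $2^r+r-1\le n$, and put $N:=2^r$ and $k:=n-r$. Then $r\ge3$ and $k\ge N-1\ge7$. So Proposition 3.1 applies, and $5r\le5k\le2^k$. The maximality of $r$ gives $n+2\le2N+r+1\le\frac52N$. Therefore

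$$h_n\le2^k+r\le\frac65\cdot\frac{2^n}{N}\le\frac{3}{n+2}\cdot2^n.\qquad\square$$

**Remark:** Since $2N\ge n-r+1$ and $r\le\log_2n$, the same choice gives $h_n\le(2+o(1))\,2^n/n$. On the way to (1.1), the estimate $3\cdot2^{n-1-\lfloor\log_2(n+1)\rfloor}$ is obtained in [8]. That intermediate estimate and (3.1) are incomparable: they give $24$ and $34$ for $n=7$, but $192$ and $131$ for $n=10$.

## 4 A Lower Bound for the Worst Case

We count threshold sets by Chow's argument [4]. Put $e:=(1,\dots,1)\in Q_n$.

**Lemma 4.1** *For $n\ge1$, at most $2^{n^2}$ threshold sets in $Q_n$ avoid $e$. Consequently there are at most $2^{n^2+1}$ threshold sets in $Q_n$.*

**Proof.** Let $A=\{x:g(x)>0\}$, where $g$ is affine and has no zero on $Q_n$. Then $A$ is the unique set $D\subseteq Q_n$ that maximizes $\sum_{x\in D}g(x)$. This sum depends only on $|D|$ and the vector $\sum_{x\in D}x$. Hence $A$ is determined by $|A|$ and $\sum_{x\in A}x$.

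If $e\notin A$, then $0\le|A|<2^n$, and each coordinate of $\sum_{x\in A}x$ is a nonnegative integer less than $2^{n-1}$. This leaves at most $2^n\cdot(2^{n-1})^n=2^{n^2}$ possibilities. The threshold sets containing $e$ are the complements of those just counted. $\square$

**Theorem 4.2** *For all $n\ge1$, the number $l=h_n$ satisfies*

$$l^2+n^2l\ge2^n. \tag{4.1}$$

**Proof.** As in [8], we compare the number of networks with the number of vertex classes. Note that $l\ge1$. By Remark (ii) in Section 2, every $C\subseteq Q_n$ arises through (2.1) from a tuple $(A_1,\dots,A_l,B)$ in which all $A_i$ avoid $e$. By Lemma 4.1 there are at most $2^{n^2l}\cdot2^{l^2+1}$ such tuples.

The empty set arises more than once: take $B=\emptyset$ and either $A_1=\emptyset$ or $A_1=\{(0,\dots,0)\}$. Thus $2^{2^n}<2^{n^2l+l^2+1}$. Since the exponents are integers, (4.1) follows. $\square$

Solving the quadratic inequality (4.1) and adding Theorem 3.3, we arrive at the theorem of Wenzel, Ay and Pasemann.

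**Theorem 4.3** *For all $n\ge1$,*

$$2^{n/2}-\frac{n^2}{2}\;<\;-\frac{n^2}{2}+\sqrt{\frac{n^4}{4}+2^n}\;\le\; h_n\;\le\;\frac{3}{n+2}\cdot 2^n.\qquad\square$$

## 5 Conclusions

The construction explains the saving of a factor of order $n$ over Lemma 2.3. The hidden unit $A_y$ holds $N$ entries of the truth table, $N-1$ in its input weights and one in its output weight, and $N$ can be taken of order $n$.

Neither side of (1.1) is the true order of $h_n$. A lower bound of order $2^n/n^2$ is known from capacity estimates [2], [3], and Johnston's theorem [5] matches it up to a constant factor. An optimal network thus stores on the order of $n$ bits per weight, whereas (3.2) stores one. It would be interesting to know whether the optimal order can also be reached by weights read directly from the truth table.
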